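# Optimal Rates for Testing Stable Intervals under Weak Physical Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable interval is a period of length $\delta$ during which a trend, or its slope, stays inside a tolerance band. We ask how far inside the band the signal must stay before any test can certify such a period. The trend lies in a known Hölder ball, and the $L^q$ physical dependence coefficients of the errors have tail sums at most $B(1+m)^{-a}$, with $B$ known. We determine the required margin up to constants, for all $q\ge2$ and $a\ge0$ and uniformly in $\delta\in[0,1]$. Level and power may be required over different error classes.

For a trend with Lipschitz second derivative and summable $L^2$ coefficients, as in Heinrichs (2026a), the margin for the trend at any fixed duration is of order $n^{-3/8}$. Under Gaussian white noise it is $(\log n/n)^{3/7}$. The margin under dependence is not monotone in the duration, and improves to $n^{-2/5}$ at $\delta=n^{-1/15}$. For fixed $\delta>0$, one test is valid and rate-optimal for all $(q,a)$ simultaneously. For $\delta=0$, no such test exists. We also show that summable $L^2$ coefficients do not suffice for a Gumbel calibration at $\delta=0$, even if the long-run variance is known.

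## 1 Introduction

A short excursion in a recorded series has two possible explanations. The trend may have left its tolerance band, or the errors may have moved together for a while. A test that certifies a period as stable has to tell these apart. We determine how well this can be done under the dependence conditions used in the theory of such tests.

The observations are
$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n,$$
and the signal is $d=\mu$ or $d=\mu'$. Given a duration $\delta$ and a tolerance $\Delta$, Heinrichs (2026a) proposed to test
$$H_0:d_\infty\ge\Delta\quad\text{vs.}\quad H_1:d_\infty<\Delta,\qquad d_\infty=\inf_{t\in[0,1-\delta]}\ \sup_{s\in[t,t+\delta]}|d(s)|.$$
His test uses a local linear estimator and a Gumbel calibration. It is stated for errors with summable $L^2$ physical dependence coefficients and bounded fourth moments. Our object is the *separation rate*: the order of the smallest $\rho$ for which some test reliably distinguishes $d_\infty\ge\Delta$ from $d_\infty\le\Delta-\rho$.

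Earlier results suggest that short-range dependence should affect only constants. In Gaussian white noise, sup-norm testing of a $\beta$-smooth function has rate $(\log n/n)^{\beta/(2\beta+1)}$ (Lepski and Tsybakov, 2000; Dümbgen and Spokoiny, 2001). Summable covariances leave mean squared estimation rates unchanged (Hall and Hart, 1990). In stationary Gaussian noise, the boundary for bump detection is generically determined by the long-run variance (Enikeeva et al., 2020).

The closest work on stable intervals is the sequential theory of Heinrichs (2026b). It shows that, for fixed $\delta>0$, false certifications can be controlled at finitely many points, and we use this covering idea. That paper assumes $L^4$ coefficients with tail sums $O(m^{-a})$, and its bandwidth condition can be met only if $a>4/5$. To our knowledge, the literature contains no lower bound for stable-interval testing that accounts for dependence.

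Our main result gives the separation rate for a known Hölder ball and a known bound on the dependence. Divide $[0,1]$ into cells of width $h$. The null hypothesis is witnessed by about $M=1/(\delta\vee h)$ cells, and the alternative by about $N=(\delta\vee h)/h$ cells. We show that the errors allowed under the null enter the rate through $M$, while those allowed under the alternative enter through $N$. Either number can enter polynomially. For $\beta=3$ and $d=\mu$, this has three consequences.

* For fixed $\delta$ and one error class $(q,a)$, the white noise rate is attainable if and only if $a\ge1/(6q)$. The threshold is $1/12$ for $L^2$ coefficients and $1/24$ for $L^4$ coefficients. Under summability in $L^2$ alone, the rate is $n^{-3/8}$.
* Under summability in $L^2$ alone, intermediate durations are polynomially easier to certify than very short or long ones.
* For fixed $\delta>0$, validity over the largest error class costs nothing in the rate for any smaller class. For $\delta=0$, it forces the rate $n^{-3/8}$ even when the errors are in fact Gaussian white noise.

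Two tools make the bounds match, including logarithmic factors. The first is a stationary error process whose paths are themselves admissible trends. The second is a tail bound for a median of block averages. Nagaev inequalities under physical dependence (Liu et al., 2013; Wu and Wu, 2016; see also Jirak, 2026) concern sums and contain a term of polynomial order $q$. For our median and $q>2$, an entropy argument gains a power of a logarithm in this term, and the construction shows that the gain is exact.

Section 2 describes the hypotheses, the error classes and the estimator. Section 3 states the rates and an example concerning the Gumbel calibration. Section 4 presents the two tools, and Section 5 contains all proofs.

## 2 Stable-interval Hypotheses and Robust Estimation

### 2.1 Signals and Hypotheses

Fix $\nu\in\{0,1\}$, $\beta>\nu$ and $L,B,\Delta>0$, and put $J=\lceil\beta\rceil$. The signal is $d=\mu^{(\nu)}$. Let $\Sigma(\beta,L)$ consist of the functions on $[0,1]$ with
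$$|\mu^{(J-1)}(s)-\mu^{(J-1)}(t)|\le L|s-t|^{\beta-J+1}.$$
The smoothness assumed by Heinrichs (2026a,b) is $\beta=3$. A known reference curve can be subtracted from the data, in which case $\mu$ denotes the difference. We do not treat estimated references. For $\delta\in[0,1]$, which may depend on $n$, define
$$\mathcal H_0=\{\mu\in\Sigma(\beta,L):d_\infty\ge\Delta\},\qquad \mathcal H_1(\rho)=\{\mu\in\Sigma(\beta,L):d_\infty\le\Delta-\rho\}.$$

### 2.2 Error Classes and Risk

Following Wu (2005) and Zhou and Wu (2009), let $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$, where $\mathcal F_i=(\eta_j)_{j\le i}$ and the innovations $\eta_j$ are i.i.d. If $F$ is a function of the innovations, $F^{(j)}$ denotes the same function with $\eta_j$ replaced by an independent copy. Set
$$\theta_q(i)=\sup_{t\in[0,1]}\|H(t,\mathcal F_i)-H(t,\mathcal F_i)^{(0)}\|_q,\qquad \Theta_{m,q}=\sum_{i\ge m}\theta_q(i).$$
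For $q\in[2,\infty)$ and $a\in[0,\infty)$, the class $\mathcal P(q,a)$ consists of all centered errors in $L^q$ with
$$\Theta_{m,q}\le B(1+m)^{-a}\qquad\text{for all }m\ge0.$$
The largest class is $\mathcal P(2,0)$. Its defining condition is part 1 of Assumption 2 in Heinrichs (2026a), with a bound on the sum.

One may want validity over a large class and power over a more optimistic one. We therefore fix two classes $\mathcal P_0=\mathcal P(q_0,a_0)$ and $\mathcal P_1=\mathcal P(q_1,a_1)$, and define the risk of a test $\varphi$ by
$$R(\varphi,\rho)=\sup_{\mathcal H_0\times\mathcal P_0}\mathbb E\varphi+\sup_{\mathcal H_1(\rho)\times\mathcal P_1}\mathbb E(1-\varphi).$$
By *white noise* we mean $s_0Z_i$, where the $Z_i$ are independent standard normal and $s_0=B/(4\|Z_1\|_{q_0\vee q_1})$. It belongs to both classes, with $\Theta_{0,q}\le B/2$.

Generic constants $c,C$ may depend on the fixed parameters. Except in Corollary 4, they do not depend on $\delta$, and "for large $n$" is uniform in $\delta$.

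### 2.3 A Median Estimator of the Signal

We use a local polynomial form of the median-of-means device of Nemirovsky and Yudin (1983). See Lovas and Tukora (2026) for that device under mixing conditions.

Let $k$ be the smallest power of two with $k\ge A_1\log n$, where $A_1$ depends only on $\beta$ and is specified in Section 5.2. A bandwidth $h\le1$ is *admissible* if $\ell=nh$ equals $Jkm$ for a power of two $m$. A *cell* is an index set $\{i_0+1,\dots,i_0+\ell\}$, identified with the time interval $[i_0/n,i_0/n+h]$. We cover $[0,1]$ by the cells with $i_0=0,\ell,2\ell,\dots$, shifting the last one so that it ends at $n$.

Split each cell into $Jk$ consecutive *blocks* of length $m$. For $j=1,\dots,k$, let $Q_j$ be the polynomial of degree less than $J$ whose average over the design points equals that of the data in each of the blocks $j,j+k,\dots,j+(J-1)k$. Using the first cell that contains $t$, define
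$$\hat d_h(t)=\operatorname{median}\{Q_1^{(\nu)}(t),\dots,Q_k^{(\nu)}(t)\}.$$
Let $\hat d_{h,\infty}$ be the functional $d_\infty$ evaluated at $\hat d_h$.

A cell is *bad* if at least $k/2$ of its blocks have an average error exceeding $h^\beta$ in absolute value. Otherwise it is *good*.

**Lemma 1 (Accuracy on good cells).** *The polynomials $Q_j$ exist and are unique. There is a constant $A_3=A_3(\beta,L)$ such that, for $\mu\in\Sigma(\beta,L)$,*
$$|\hat d_h(t)-d(t)|\le A_3h^{\beta-\nu}$$
*whenever the cell used at $t$ is good.*

## 3 Separation Rates and an Optimal Test

### 3.1 The Lower Bound

For $h\in(0,1]$ and $K\ge1$, define
$$M(h)=\frac1{\delta\vee h},\qquad N(h)=\frac{\delta\vee h}{h},\qquad \Lambda_a(h)=h^\beta(nh)^{1/2+a},$$
$$w_q(K)=\begin{cases}K^{1/2},&q=2,\\ K^{1/q}(q+\log K)^{-1/2},&q>2.\end{cases}$$
The derivative of $\log w_q$ with respect to $\log K$ lies in $[1/(2q),1/q]$. Consider the conditions
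$$nh^{2\beta+1}\ge\log n,\tag{1}$$
$$\Lambda_{a_0}(h)\ge w_{q_0}(M(h)),\tag{2}$$
$$\Lambda_{a_1}(h)\ge w_{q_1}(N(h)).\tag{3}$$
All sides are continuous in $h$. The left sides increase and the right sides do not.

Let $h_{\rm w}=(\log n/n)^{1/(2\beta+1)}$. Let $h_0$ be the smallest $h$ satisfying (1) and (2), and let $h_*$ be the smallest $h$ satisfying all three conditions. Since $w_q(K)\le K^{1/2}$ and $M(h)N(h)=1/h$, for large $n$ we have
$$h_{\rm w}\le h_0\le h_*\le n^{-1/(2\beta+2)}.\tag{4}$$

**Theorem 2 (Lower bound).** *For every $\alpha\in(0,1)$ there is $c>0$ such that, for large $n$, all $\delta\in[0,1]$ and all tests $\varphi$,*
$$R(\varphi,c\,h_*^{\beta-\nu})\ge1-\alpha.$$
*This remains true if the errors are restricted to sums of white noise and an independent, stationary, finitely dependent process bounded by one.*

*If $\mathcal P_1$ is replaced by white noise alone, the bound holds with $h_0$ in place of $h_*$. If both classes are replaced by white noise, it holds with $h_{\rm w}$.*

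The errors in this bound have uniformly bounded fourth moments and a constant long-run variance of at least $s_0^2$. They therefore satisfy every part of Assumption 2 in Heinrichs (2026a). As usual in a minimax bound, their law depends on $n$.

### 3.2 The Test

Let $\mathcal B_n$ be the set of admissible bandwidths $h\ge A_4h_0$. The test $\varphi_n$ rejects if
$$\hat d_{h,\infty}<\Delta-A_3h^{\beta-\nu}\quad\text{for some }h\in\mathcal B_n.\tag{5}$$

**Theorem 3 (Upper bound).** *For every $\alpha\in(0,1)$, the constant $A_4$ can be chosen independently of $(q_1,a_1)$ so that the following hold for large $n$ and all $\delta\in[0,1]$.*

1. *The rejection probability is at most $\alpha$ on $\mathcal H_0\times\mathcal P_0$.*
2. *For every $(q_1,a_1)$ there is $C$ such that the rejection probability is at least $1-\alpha$ on $\mathcal H_1(Ch_*^{\beta-\nu})\times\mathcal P(q_1,a_1)$. Here the required size of $n$ may depend on $(q_1,a_1)$.*

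The separation rate is therefore $\rho_n^*=h_*^{\beta-\nu}$. The test uses $\beta$, $L$ and $B$. Its constants are chosen for the proof and are too conservative for moderate samples.

### 3.3 Duration, Dependence and Adaptation

Write
$$\tilde h(q,a)=\Big(n^{1+2a}(\log n)^{\mathbf 1\{q>2\}}\Big)^{-1/(2\beta+1+2a+2/q)}.$$

**Corollary 4 (Explicit rates).**

1. *For fixed $\delta\in(0,1]$, we have $h_*\asymp h_{\rm w}\vee\tilde h(q_1,a_1)$.*
2. *For $\delta=0$, we have $h_*=h_0\asymp h_{\rm w}\vee\tilde h(q_0,a_0)$ for large $n$.*
3. *For $\delta=h_{\rm w}^\gamma$ with fixed $\gamma\in[0,1]$, we have $h_*\asymp h_{\rm w}$ if and only if*
$$2\beta a_0q_0\ge\gamma\quad\text{and}\quad2\beta a_1q_1\ge1-\gamma.$$
*Otherwise $h_*/h_{\rm w}$ grows at least like a positive power of $n$.*
4. *Let $\beta=3$, $\nu=0$, $\mathcal P_0=\mathcal P_1=\mathcal P(2,0)$ and $\delta=n^{-\gamma}$. Then*
$$\rho_n^*\asymp\begin{cases}n^{-3(1+\gamma)/8},&0\le\gamma\le1/15,\\ n^{-3(1-\gamma)/7},&1/15\le\gamma\le1/8,\\ n^{-3/8},&\gamma\ge1/8.\end{cases}$$

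Comparing exponents shows that $\tilde h(q,a)=O(h_{\rm w})$ exactly when $a\ge1/(2\beta q)$. By part 3, this threshold is halved at $\delta=h_{\rm w}^{1/2}$. Under white noise, in contrast, the rate is $h_{\rm w}^{\beta-\nu}$ for every duration.

Parts 1 and 2 give the same formula with different classes. For fixed $\delta>0$, the test with $\mathcal P_0=\mathcal P(2,0)$ is valid on every class and attains the optimal rate on each of them. For $\delta=0$, Theorem 2 shows that every test valid on $\mathcal P(2,0)$ needs a margin of order $n^{-(\beta-\nu)/(2\beta+2)}$, even against white noise.

### 3.4 Consequences for the Gumbel Calibration

The construction behind Theorem 2 also yields a single error process that does not depend on $n$. Consider a linear smoother $\hat d_n(t)=\sum_i\omega_{i,n}(t)X_{i,n}$ with bandwidth $b_n$. For $t\in[1/4,3/4]$, suppose that its weights

* vanish when $|i/n-t|>b_n$,
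* are bounded by $C/(nb_n^{1+\nu})$ in absolute value, and
* reproduce the $\nu$-th derivative of polynomials of degree at most $\nu$.

The estimators implemented by Heinrichs (2026a) have these properties. Put $r_n=(nb_n^{1+2\nu})^{1/2}$.

**Proposition 5 (Failure of the calibration at $\delta=0$).** *For each $\nu\in\{0,1\}$ there is a stationary error process that satisfies Assumption 2 of Heinrichs (2026a) and has the following property. If $d=\Delta$ on $[1/5,4/5]$, and if $b_n\le n^{-\epsilon}$ and $r_n\ge n^\epsilon$ for some $\epsilon>0$, then*
$$\frac{r_n}{\sqrt{\log n}}\Big(\Delta-\inf_{t\in[1/4,3/4]}|\hat d_n(t)|\Big)\to\infty\quad\text{in probability}.$$

Take $\delta=0$ and $d(t)=\Delta+\operatorname{dist}(t,[1/5,4/5])^3$. This signal lies in the null and meets the geometric assumptions of that paper. The Gumbel rule, computed with the true long-run variance and the true near-extremal set, rejects when the plug-in estimate falls below $\Delta$ by an amount of order $\sqrt{\log n}/r_n$. Its rejection probability thus tends to one.

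The calibration therefore needs a stronger dependence condition than Assumption 2. The uniform error bound in its proof comes from Bücher et al. (2021), who assume geometric decay in $L^4$. The example does not conflict with their results or with those of Heinrichs (2026b).

## 4 Tail Bounds and Smooth Noise

### 4.1 The Probability of a Bad Cell

The logarithmic gain rests on the following inequality.

**Theorem 6 (Tail bound from $L^q$ influences).** *Let $q\ge2$ and $y\in(0,1)$. Let $F\in[0,1]$ be a function of countably many independent variables with $\mathbb EF\le y/4$. Put $c_j=\|F-F^{(j)}\|_q$ and $v^2=\sum_jc_j^2$. Then*
$$\mathbb P(F\ge y)\le C_{q,y}\Big\{\frac{v^q}{\log^{q/2}(e+1/v)}+\sum_jc_j^q\Big\}.$$

The first term is an analogue of the Gaussian Sobolev embedding into $L^q\log^{q/2}L$ (Gross, 1975; Adams, 1979). Gaining a logarithm from the entropy of a function with small support is familiar from influence inequalities (Falik and Samorodnitsky, 2007). The second term accounts for a single variable with a large effect.

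**Proposition 7 (Bad cells).** *There is $A_2=A_2(\beta,B)\ge1$ with the following property. Fix $(q,a)$, let $n$ be large, and let $h$ be admissible with $nh^{2\beta+1}\ge A_2\log n$. Write $\Lambda=\Lambda_a(h)$. For all errors in $\mathcal P(q,a)$, each cell is bad with probability at most*
$$Cn^{-2}+C\Lambda^{-q}\big\{(\log\Lambda)^{-q/2}+(nh)^{1-q/2}\big\}.$$

The last term in braces equals one for $q=2$ and is negligible for $q>2$. This explains the two forms of $w_q$.

### 4.2 Errors That Look Like a Trend

Fix a smooth probability density $\psi$ supported in $(0,1)$. Fix also a smooth function $f$ supported in $[-1,1]$ with $|f^{(\nu)}|\le1=f^{(\nu)}(0)$. Let $C_0\ge1$ bound $2\|\psi^{(j)}\|_1$ and $\|f^{(\nu+j)}\|_\infty$ for $1\le j\le J$, and set
$$\mathcal D_h=\{D\in C^\infty(\mathbb R):|D|\le1,\ |D^{(j)}|\le C_0h^{-j}\text{ for }1\le j\le J\}.$$
Here and for all functions of time, superscripts in parentheses denote derivatives.

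**Proposition 8 (Smooth noise).** *Fix $(q,a)$. There are $p_0,C>0$ with the following property. Let $\ell\ge1$ be an integer, $h=\ell/n$, $0<p\le p_0$ and $\rho>0$. Then there is a random function $\xi$ with $\xi^{(\nu)}=\rho D$ such that:*

1. *$D\in\mathcal D_h$ and $|\xi|\le4\rho h^\nu$ surely.*
2. *For every $t$, both $\mathbb P(D(t)=1)$ and $\mathbb P(D(t)=-1)$ are at least $p/4$. Values of $D$ at points with mutual distances at least $8h$ are independent.*
3. *The sequence $\xi(i/n)$ is a centered, stationary, causal filter of finitely many i.i.d. variables, and*
$$\sup_{m\ge0}(1+m)^a\Theta_{m,q}\le\frac{C\rho h^\nu\ell^{1/2+a}}{w_q(1/p)}.$$
*For given $\ell$ and $p$, the filter depends on $n$ and $\rho$ only through the factor $\rho h^\nu$.*

## 5 Proofs

We use the Efron–Stein inequality and two facts about entropy (Boucheron et al., 2013, Chapters 3 and 4). For a square integrable function $F$ of independent variables and an index set $I$,
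$$\big\|F-\mathbb E[F\mid\eta_j,\ j\notin I]\big\|_2^2\le\tfrac12\sum_{j\in I}\|F-F^{(j)}\|_2^2.\tag{6}$$
Let $Y>0$ be bounded and bounded away from zero, and write $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. If $\mathbb Ee^T\le1$, then
$$\mathbb E[YT]\le\operatorname{Ent}Y\le\tfrac12\sum_j\mathbb E\big[(Y-Y^{(j)})(\log Y-\log Y^{(j)})\big].\tag{7}$$
The left inequality is the duality formula. The right one is subadditivity of entropy followed by Jensen's inequality. Both displays extend to countably many variables by martingale convergence.

From (6) and Young's convolution inequality, deterministic weights $\omega_i$ satisfy
$$\operatorname{Var}\Big(\sum_i\omega_i\varepsilon_{i,n}\Big)\le\tfrac12\Theta_{0,2}^2\sum_i\omega_i^2.\tag{8}$$

### 5.1 Proofs of Sections 2 and 3

**Proof of Lemma 1.** Rescale the cell to $[0,1]$. For a polynomial $Q$ of degree less than $J$, put $\bar Q(z)=m^{-1}\sum_{i=1}^mQ(z+i/\ell)$. In the monomial basis, the map $Q\mapsto\bar Q$ is triangular with unit diagonal and entries bounded in terms of $J$. Its inverse is therefore bounded in terms of $J$.

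The $J$ block averages that define $Q_j$ are the values of $\bar Q_j$ at $J$ points of $[0,1]$ with spacing $1/J$. Lagrange interpolation gives existence and uniqueness. In the original time scale, it also bounds $|Q^{(\nu)}|$ on the cell by $Ch^{-\nu}$ times the largest absolute value of these $J$ averages of $Q$.

Let $P$ be the Taylor polynomial of $\mu$ of degree $J-1$ at the left end of the cell. On the cell, $|\mu-P|\le Lh^\beta$ and $|d-P^{(\nu)}|\le Lh^{\beta-\nu}$. Suppose all blocks used by $Q_j$ have absolute average error at most $h^\beta$. Applying the bound to $Q_j-P$ gives $|Q_j^{(\nu)}-d|\le A_3h^{\beta-\nu}$. Each block is used by one polynomial only. In a good cell, this bound thus holds for more than half of the polynomials, and hence for their median. ∎

The next lemma provides signals that a single excursion moves from one hypothesis to the other.

**Lemma 9.** *There is $\kappa_0>0$ with the following property. Let $h\in(0,1]$, $0<\kappa\le\kappa_0$ and $\rho=\kappa h^{\beta-\nu}$. Below, $\xi$ is any function with $\xi^{(\nu)}=\rho D$ and $D\in\mathcal D_h$, and $\mathcal T$ is an $8h$-separated subset of $[1/4,3/4]$.*

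1. *If $N(h)\ge100$, there are $\mu_1\in\mathcal H_1(\rho/2)$ and $\mathcal T$ with $|\mathcal T|\ge N(h)/50$ such that $\mu_1+\xi\in\mathcal H_0$ whenever $D(x)=1$ for some $x\in\mathcal T$.*
2. *If $M(h)\ge100$, there are $\mu_0\in\mathcal H_0$ and $\mathcal T$ with $|\mathcal T|\ge M(h)/50$ such that $\mu_0+\xi\in\mathcal H_1(\rho/2)$ whenever $D(x)=-1$ for some $x\in\mathcal T$.*

**Proof.** We specify the signals $d_i=\mu_i^{(\nu)}$. Every signal below, with or without the term $\rho D$, has the form $\Delta+\rho E$ with $|E|\le3$ and $|E^{(j)}|\le Ch^{-j}$ for $j\le J$. The corresponding mean satisfies
$$|\mu^{(J-1)}(s)-\mu^{(J-1)}(t)|\le C\kappa h^{\beta-J+1}\min\{1,|s-t|/h\}\le C\kappa|s-t|^{\beta-J+1}.$$
For small $\kappa_0$, all these means lie in $\Sigma(\beta,L)$ and all signals are positive.

*Part 1.* Here $\delta\ge100h$. Let $I$ be the interval of length $\delta$ centered at $1/2$. Let $\chi_1$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
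$$d_1(t)=\Delta-\rho+2\rho\,\chi_1(\operatorname{dist}(t,I)/h).$$
The window $I$ shows that $\mu_1\in\mathcal H_1(\rho/2)$. Let $\mathcal T$ be a grid with spacing $8h$ in the middle third of $I$, with at least $\delta/(24h)$ points.

If $D(x)=1$, then $d_1+\rho D\ge\Delta$ at $x$ and at every point whose distance from $I$ is at least $h$. A window shifted from $I$ by at most $\delta/3$ contains $x$. Any other window has an endpoint at distance more than $\delta/3\ge h$ from $I$. Hence $\mu_1+\xi\in\mathcal H_0$.

*Part 2.* Here $\delta,h\le1/100$. Let $c_0=1/(2C_0)$. If $D(x)=-1$, then $D\le-1/2$ on $[x-c_0h,x+c_0h]$. If $\delta\le2c_0h$, it therefore suffices to take $d_0\equiv\Delta$ and a grid $\mathcal T$ with spacing $8h$.

If $\delta>2c_0h$, take a smooth $\chi_2$ supported in $[-1,1]$ with $0\le\chi_2\le1=\chi_2(0)$, and put
$$d_0(t)=\Delta-2\rho+2\rho\sum_{j\in\mathbb Z}\chi_2\Big(\frac{t-j\delta}{c_0h}\Big).$$
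The summands have disjoint supports. Every window contains a multiple of $\delta$, so $\mu_0\in\mathcal H_0$. Let $\mathcal T$ consist of the multiples of $\lceil8h/\delta\rceil\delta$ in $[1/4,3/4]$. Their spacing is at most $9/M(h)$, so $|\mathcal T|\ge M(h)/18-1\ge M(h)/50$.

Suppose $D(x)=-1$ with $x\in\mathcal T$, and consider the window centered at $x$. Within distance $c_0h$ of $x$, we have $d_0+\rho D\le\Delta-\rho/2$. On the rest of the window, $d_0=\Delta-2\rho$ and so $d_0+\rho D\le\Delta-\rho$. Hence $\mu_0+\xi\in\mathcal H_1(\rho/2)$. ∎

**Proof of Theorem 2.** *White noise.* This case is the standard argument with disjoint bumps. Let $h=h_{\rm w}$. One of $M(h)$ and $N(h)$ is at least $h^{-1/2}$. Apply the corresponding part of Lemma 9 to
$$\xi_x(t)=\pm\rho h^\nu f((t-x)/h),\qquad x\in\mathcal T,$$
with the sign required there. This gives one mean in one hypothesis and $|\mathcal T|\ge h^{-1/2}/50$ perturbed means in the other.

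The perturbations have disjoint supports, and $\sum_i\xi_x(i/n)^2\le C\kappa^2\log n$. The $\chi^2$ divergence of their uniform mixture from the unperturbed law is
$$\frac1{|\mathcal T|^2}\sum_{x\in\mathcal T}\Big\{\exp\Big(s_0^{-2}\sum_i\xi_x(i/n)^2\Big)-1\Big\}\le\frac{n^{C\kappa^2}}{|\mathcal T|}.$$
For small $\kappa$, this tends to zero. Hence $R(\varphi,\rho/2)\ge1-\alpha$ for large $n$, which proves the bound with $h_{\rm w}$.

*Dependent errors.* If $h_*>h_{\rm w}$, then (2) or (3) holds with equality at $h_*$. Let $\ell=\lfloor nh_*\rfloor$ and $h=\ell/n\in[h_*/2,h_*]$. Put $(q,a,K)=(q_0,a_0,M(h))$ in the first case and $(q,a,K)=(q_1,a_1,N(h))$ in the second. By monotonicity and (4),
$$c\sqrt{\log n}\le\Lambda_a(h)\le w_q(K).$$
In particular, $K\to\infty$ uniformly in $\delta$.

Fix $\lambda\ge1$ with $e^{-\lambda/200}\le\alpha$. Apply Proposition 8 with $p=\lambda/K$ and $\rho=\kappa h^{\beta-\nu}$. Since $w_q(K/\lambda)\ge w_q(K)/\lambda$, the bound in its part 3 is at most $C\kappa\lambda$. Choose $\kappa\le\kappa_0\wedge\frac14$ so that this is at most $B/2$. With $(Z_i)$ independent of $\xi$, the errors
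$$\varepsilon_i=s_0Z_i+\xi(i/n)\tag{9}$$
belong to $\mathcal P(q,a)$ and have the form stated in the theorem.

Take $\mathcal T$ from the part of Lemma 9 that corresponds to $K$. For either sign, the probability that $D$ takes the value $\pm1$ nowhere on $\mathcal T$ is at most
$$(1-p/4)^{K/50}\le e^{-\lambda/200}\le\alpha.$$
Conditionally on $\xi$, data with mean $\mu$ and errors (9) are data with mean $\mu+\xi$ and white noise.

In case (3), take $\mu=\mu_1$. Then $\mu_1+\xi\in\mathcal H_0$ with probability at least $1-\alpha$. The power at $\mu_1$ under (9) is therefore at most $\alpha$ plus the size under white noise.

In case (2), take $\mu=\mu_0$. Then $\mu_0+\xi\in\mathcal H_1(\rho/2)$ with probability at least $1-\alpha$. The acceptance probability at $\mu_0$ under (9) is therefore at most $\alpha$ plus the largest type II error under white noise.

In both cases, $R(\varphi,\rho/2)\ge1-\alpha$. The same argument applies to $h_0$, where case (3) does not occur. It then uses only white noise under the alternative. ∎

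**Proof of Theorem 3.** Let $h$ be as in Proposition 7, and let $1\le K\le n$ and $\lambda\ge1$. We first show that, for errors in $\mathcal P(q,a)$,
$$\Lambda_a(h)\ge\lambda^{1/2}w_q(K)\quad\Longrightarrow\quad K\,\mathbb P(\text{a given cell is bad})\le C/n+C/\lambda.\tag{10}$$
For $q=2$, this is immediate from Proposition 7.

Let $q>2$ and $\Lambda=\Lambda_a(h)$. Since $e\le\Lambda\le(nh)^{1/2+a}$, we have $(nh)^{1-q/2}\le C(\log\Lambda)^{-q/2}$. Also $\Lambda\ge w_q(K)\ge q^{-1/2}K^{1/(2q)}$, which together with $\Lambda\ge e$ gives $\log\Lambda\ge c(q+\log K)$. Hence $K\Lambda^{-q}(\log\Lambda)^{-q/2}\le C\lambda^{-q/2}$, and (10) follows.

*Level.* We use a covering argument as in Lemma 3 of Heinrichs (2026b). Under $\mathcal H_0$, the closed set $E=\{|d|\ge\Delta\}$ meets every window. For $\delta>0$, select the first and last point of $E$ in each interval $[j\delta,(j+1)\delta]\cap[0,1]$ that meets $E$, for $0\le j<\lceil1/\delta\rceil$. This gives at most $4/\delta$ points.

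A window containing $x\in E$ also contains the whole part of such an interval to the left of $x$, or the whole part to the right. It therefore contains a selected point. For $\delta=0$, select all points of $[0,1]$.

There are at most $2/h$ cells, so the selected points use at most $4M(h)$ of them. If these are good, Lemma 1 gives $\hat d_{h,\infty}\ge\Delta-A_3h^{\beta-\nu}$.

Let $A_4\ge A_2$. A bandwidth $h=\lambda h_0\in\mathcal B_n$ satisfies $nh^{2\beta+1}\ge A_2\log n$ and $\Lambda_{a_0}(h)\ge\lambda^{1/2}w_{q_0}(M(h))$. Summing (10) over the dyadic set $\mathcal B_n$ bounds the rejection probability by $C(\log n)/n+C/A_4$. This is at most $\alpha$ for large $A_4$ and $n$.

*Power.* Fix $\lambda\ge A_4$. By (4), for large $n$ there is $h\in\mathcal B_n$ with $\lambda h_*\le h\le2\lambda h_*$. Under $\mathcal H_1(\rho)$, some window has $|d|\le\Delta-\rho$ throughout, and it meets at most $\delta/h+3\le4N(h)$ cells. By (3) and (10), all of them are good with probability at least $1-C/n-C/\lambda$. This is at least $1-\alpha$ for large $\lambda$ and $n$.

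On this event, $\hat d_{h,\infty}\le\Delta-\rho+A_3h^{\beta-\nu}$. Thus (5) holds if $\rho>2A_3(2\lambda h_*)^{\beta-\nu}$. ∎

**Proof of Corollary 4.** For fixed $\delta>0$, the right side of (2) is bounded, so (1) implies (2) for large $n$. In the range (4), we have $N(h)\asymp1/h$ and $\log N(h)\asymp\log n$. Solving (3) gives part 1. For $\delta=0$, we have $N(h)=1$ and $M(h)=1/h$, and part 2 follows in the same way.

In part 3, $M(h_{\rm w})=h_{\rm w}^{-\gamma}$, $N(h_{\rm w})=h_{\rm w}^{\gamma-1}$ and $\Lambda_a(h_{\rm w})=(\log n)^{1/2+a}h_{\rm w}^{-2\beta a}$. The two stated inequalities thus imply (2) and (3) at $h_{\rm w}$. If one of them fails, the corresponding condition fails by a power of $n$. It then also fails at $n^\epsilon h_{\rm w}$ for small $\epsilon>0$.

In part 4, the conditions read $nh^7\ge\max\{\log n,M(h),N(h)\}$. In the three ranges of $\gamma$, the smallest solutions are $(\delta/n)^{1/8}$, $(n\delta)^{-1/7}$ and $n^{-1/8}$, respectively. ∎

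**Proof of Proposition 5.** For each sufficiently large integer $j$, take an independent sequence $(\xi_{j,i})_i$ from Proposition 8 with $(q,a)=(2,0)$ and
$$\ell_j=2^j,\qquad p_j=e^{-\sqrt j},\qquad \rho h^\nu=j^{-2}(\ell_jp_j)^{-1/2}.$$
These sequences do not depend on $n$. Let $\varepsilon_i=Z_i+\sum_j\xi_{j,i}$, where the $Z_i$ are independent standard normal variables, independent of all components.

The amplitudes are summable, so $\sum_j\xi_{j,i}$ is bounded. Component $j$ has $\Theta_{0,2}\le Cj^{-2}$, so the dependence coefficients of $\varepsilon$ are summable. The filter does not depend on time, and the long-run variance is at least one. The required assumption therefore holds.

Given $n$, choose $j$ with $nb_n\log n\le\ell_j<2nb_n\log n$. Then $j\asymp\log n$. Let $h=\ell_j/n$, and let $\rho$ and $D$ belong to component $j$. Since $p_j/h\to\infty$, with probability tending to one there is a point $x$ of a grid with spacing $8h$ in $[1/4,3/4]$ at which $D(x)=-1$. Take the first such point.

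The mean contributes $\Delta$ to $\hat d_n(x)$. By a Taylor expansion, component $j$ contributes $-\rho+O(\rho b_n/h)=-\rho(1+o(1))$. The remaining errors are independent of $x$ and contribute $O_{\mathbb P}(1/r_n)$ by (8). Finally,
$$r_n\rho\asymp(\log n)^{-5/2-\nu}e^{\sqrt j/2}.$$
This is $n^{o(1)}$, so $\rho\to0$. It also exceeds every power of $\log n$. Hence $|\hat d_n(x)|=\Delta-\rho(1+o_{\mathbb P}(1))$, and the claim follows. ∎

### 5.2 Proofs of Section 4

**Proof of Theorem 6.** If $v=0$, then $F$ is constant and $\mathbb P(F\ge y)=0$. By enlarging the constant, we may assume $0<v\le y^2/16$. Let $E=\{F>y/2\}$. By (6) and Chebyshev's inequality, $\mathbb P(E)\le8v^2/y^2\le v$. Put
$$U=(F-y/2)_++v^2\in[v^2,2],\qquad z=\mathbb EU^q.$$
Since $\mathbb P(F\ge y)\le(2/y)^qz$, it suffices to bound $z$. We may assume $z>2v^{2q}$, since otherwise the claim holds. Then $\mathbb E[U^q\mathbf 1_E]\ge z/2$.

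The variable $T=\mathbf 1_E\log(1/v)-\log2$ satisfies $\mathbb Ee^T\le1$. The left inequality in (7) gives
$$\operatorname{Ent}U^q\ge\tfrac z2\log(1/v)-z\log2\ge\tfrac z4\log(1/v).\tag{11}$$

For $v^2\le s\le t\le2$, we have
$$(t^q-s^q)\log(t^q/s^q)\le Cs^{q-2}(t-s)^2+C\log(1/v)(t-s)^q.$$
If $t\le2s$, the first term suffices by the mean value theorem. If $t>2s$, then $t\le2(t-s)$ and $t/s\le2/v^2$, so the second term suffices.

Insert this into the right inequality in (7), and use $|U-U^{(j)}|\le|F-F^{(j)}|$. Hölder's inequality gives $\mathbb E[U^{q-2}(F-F^{(j)})^2]\le z^{1-2/q}c_j^2$. Therefore
$$\operatorname{Ent}U^q\le Cv^2z^{1-2/q}+C\log(1/v)\sum_jc_j^q.$$
Together with (11), this yields
$$z\le\frac{Cv^2z^{1-2/q}}{\log(1/v)}+C\sum_jc_j^q.$$
One of the two terms on the right is at least $z/2$. Solving for $z$ in each case proves the theorem. ∎

**Proof of Proposition 7.** Put $\tau=h^\beta$, $y=1/(4J)$ and $A_1=576/(Jy^3)$. Fix a power of two $S\ge4q/y$. For large $n$, the number $2S$ divides $k$, and
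$$\ell\ge(Jk)^2,\qquad\Lambda\ge\ell^a\sqrt{\log n}.\tag{12}$$
Split the cell into $S$ consecutive *segments*, each with $k'=Jk/S$ blocks and $\ell'=\ell/S$ observations. Extend the partitions into blocks $I_u$ and into segments to all of $\mathbb Z$.

For a block of the cell, let $\bar\varepsilon_u$ be its average error, and set
$$Y_u=\min\{1,(2|\bar\varepsilon_u|/\tau-1)_+\}.$$
Let $F_g$ be the average of the $Y_u$ in segment $g$. In a bad cell, the average of $F_1,\dots,F_S$ is at least $2y$, so at least $yS$ segments have $F_g\ge y$. Let $\mathcal G_g$ be generated by the innovations in segments $g-1$ and $g$.

*Step 1: the conditional mean of $F_g$.* We have $m\tau^2=nh^{2\beta+1}/(Jk)\ge A_2/(2JA_1)$. For large $A_2$, inequality (8) gives
$$\mathbb EY_u\le\mathbb P(|\bar\varepsilon_u|>\tau/2)\le\frac{2B^2}{m\tau^2}\le\frac y{12}.$$
Let $Y_{u,l}$ be the conditional expectation of $Y_u$ given the innovations in $I_{u-l},\dots,I_u$. Let $F_g'$ be the average of the $Y_{u,1}$ in segment $g$; it is $\mathcal G_g$-measurable. The $Y_{u,1}$ with $u$ of the same parity are independent, so Hoeffding's inequality gives
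$$\mathbb P(F_g'>y/6)\le2e^{-k'y^2/144}.$$

For fixed $l\ge2$, the differences $Y_{u,l}-Y_{u,l-1}$ are orthogonal in $u$. Indeed, the one with index $u$ depends only on blocks from $u-l$ onward, and it has mean zero given the blocks after $u-l$. By Jensen's inequality and (6) with $I=I_{u-l}$,
$$\|Y_{u,l}-Y_{u,l-1}\|_2\le\Big(\sum_{j\in I_{u-l}}\|Y_u-Y_u^{(j)}\|_2^2\Big)^{1/2}\le\frac2{\tau\sqrt m}\sum_{(l-1)m<i<(l+1)m}\theta_2(i).$$
Since $Y_{u,l}\to Y_u$ in $L^2$, summing over $l$ gives $\|F_g-F_g'\|_2\le4\Theta_{m,2}/(\tau\sqrt{\ell'})$. By (12), the square of this bound is at most $C(Jk)^{2a}\Lambda^{-2}\le C/\Lambda$. Chebyshev's inequality, applied to $\mathbb E[F_g-F_g'\mid\mathcal G_g]$, now yields
$$\mathbb P\big(\mathbb E[F_g\mid\mathcal G_g]>y/4\big)\le2e^{-k'y^2/144}+C/\Lambda.\tag{13}$$

*Step 2: remote innovations.* Let $j$ range over the indices before segment $g-1$. Then
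$$c_j:=\|F_g-F_g^{(j)}\|_q\le\frac2{\tau\ell'}\sum_{i\text{ in segment }g}\theta_q(i-j),$$
and all lags in this sum exceed $\ell'$. Hence $\max_jc_j\le2\Theta_{\ell',q}/(\tau\ell')$ and $\sum_jc_j\le2\Theta_{\ell',q}/\tau$. It follows that
$$\sum_jc_j^2\le C\Lambda^{-2},\qquad\sum_jc_j^q\le C\Lambda^{-q}\ell^{1-q/2}.$$
Define the conditional versions $\tilde c_j=\mathbb E[|F_g-F_g^{(j)}|^q\mid\mathcal G_g]^{1/q}$ and $v_g^2=\sum_j\tilde c_j^2$. Then $\mathbb E\tilde c_j^q=c_j^q$, and Minkowski's inequality in $L^{q/2}$ gives $\|v_g\|_q\le C/\Lambda$.

Consider the $\mathcal G_g$-measurable event
$$E_g=\{\mathbb E[F_g\mid\mathcal G_g]>y/4\}\cup\{v_g>\Lambda^{-1/2}\}.$$
By (13) and Markov's inequality, $\mathbb P(E_g)\le2e^{-k'y^2/144}+C/\Lambda$. Outside $E_g$, Theorem 6 applies conditionally on $\mathcal G_g$, and $\log(e+1/v_g)\ge\frac12\log\Lambda$. Taking expectations gives
$$\mathbb P(\{F_g\ge y\}\setminus E_g)\le C\Lambda^{-q}\big\{(\log\Lambda)^{-q/2}+\ell^{1-q/2}\big\}.\tag{14}$$

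*Step 3: combining the segments.* If the cell is bad, then either one of the $S$ events in (14) occurs, or at least $yS$ of the events $E_g$ occur. In the second case, at least $yS/2$ of them have indices of the same parity, and such events are independent. This case has probability at most
$$2^S\big(2e^{-k'y^2/144}+C/\Lambda\big)^{yS/2}\le Ce^{-Jky^3/288}+C\Lambda^{-2q}\le Cn^{-2}+C\Lambda^{-2q}.$$
The last term is absorbed by the right side of (14). ∎

**Proof of Proposition 8.** *Step 1: a rare trigger.* Let $V_j$ be independent standard normal variables. Put $G_j=V_j$ if $q=2$, and $G_j=\ell^{-1/2}\sum_{0\le i<\ell}V_{j-i}$ if $q>2$. Let
$$W_j=\max_{0\le i<2\ell}G_{j-i},$$
and choose $z$ with $\mathbb P(W_j\ge z)=p$. Let $\bar\Phi$ be the standard normal survival function and $u=\bar\Phi^{-1}(p)$. For small $p_0$, we have $1\le u\le\sqrt{2\log(1/p)}$. Define
$$\zeta_j=\begin{cases}\mathbf 1\{W_j\ge z\},&q=2,\\ \min\{1,(1+u(W_j-z))_+\},&q>2.\end{cases}$$
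This is a function of the $V_s$ with $j-3\ell<s\le j$. We claim that, for all $s$,
$$\mathbb P(\zeta_j>0)\le Cp,\qquad\|\zeta_j-\zeta_j^{(s)}\|_q\le\frac C{\sqrt\ell\,w_q(1/p)}.\tag{15}$$

For $q=2$, the first bound is clear. From $\mathbb P(V_s<z)^{2\ell}=1-p$ and $p\le1/2$, we get $\mathbb P(V_s\ge z)\le p/\ell$. Replacing $V_s$ changes $\zeta_j$ only if $V_s$ or its copy is at least $z$. This gives the second bound.

Let $q>2$. Adding $1/(u\sqrt\ell)$ to each variable on which $W_j$ depends raises $W_j$ by $1/u$. This shift has Euclidean norm at most $\sqrt3/u$. By the Neyman–Pearson lemma for a Gaussian shift,
$$\mathbb P(\zeta_j>0)=\mathbb P(W_j+1/u>z)\le\bar\Phi(u-\sqrt3/u)\le C\bar\Phi(u)=Cp.$$

For the second bound we use the rotation argument of Maurey and Pisier (Pisier, 1986). The function $\zeta_j$ is Lipschitz in $V_s$, with $|\partial_s\zeta_j|\le u\ell^{-1/2}\mathbf 1\{\zeta_j>0\}$ almost everywhere. Join $V_s$ to its copy $V_s'$ by the path $V_s\cos t+V_s'\sin t$, $0\le t\le\pi/2$. At each $t$, the position and the velocity are independent standard normal variables. Minkowski's inequality gives
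$$\|\zeta_j-\zeta_j^{(s)}\|_q\le\tfrac\pi2\|V_s\|_q\|\partial_s\zeta_j\|_q\le Cu\ell^{-1/2}p^{1/q}.$$
This proves (15).

The maxima $W_0,\dots,W_\ell$ all include $G_{-\ell+1},\dots,G_0$. By stationarity and a union bound, one of these $\ell$ variables is at least $z$ with probability at least $p/2$. Also $W_j\le W_0\vee W_\ell$ for $0\le j\le\ell$. For small $p_0$, we obtain
$$\mathbb P(\zeta_0=\dots=\zeta_\ell=1)\ge p/2,\qquad\mathbb P(\zeta_0=\dots=\zeta_\ell=0)\ge1-2Cp\ge1/2.\tag{16}$$

*Step 2: smoothing.* Put
$$\bar\zeta(t)=\int h^{-1}\psi\Big(\frac{t-s}h\Big)\zeta_{\lfloor ns\rfloor}\,ds,\qquad D(t)=\bar\zeta(t)-\bar\zeta(t-4h),$$
and define
$$\xi(t)=\rho D(t)\quad\text{if }\nu=0,\qquad\xi(t)=\rho\int_{t-4h}^t(\bar\zeta(s)-\mathbb E\zeta_0)\,ds\quad\text{if }\nu=1.$$
In both cases, $\xi^{(\nu)}=\rho D$. Since $0\le\bar\zeta\le1$ and its $j$-th derivative is bounded by $h^{-j}\|\psi^{(j)}\|_1$, part 1 holds.

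The value $\bar\zeta(t)$ is a weighted average of $\ell+1$ consecutive variables $\zeta_j$. It depends only on the $V_s$ with $\lfloor nt\rfloor-4\ell<s\le\lfloor nt\rfloor$. Thus $\bar\zeta(t)$ and $\bar\zeta(t-4h)$ are independent, and so are values of $D$ at $8h$-separated points. Part 2 now follows from (16).

Finally,
$$\xi(i/n)=\rho h^\nu\sum_{j=0}^{5\ell}e_j(\zeta_{i-j}-\mathbb E\zeta_0),$$
where the coefficients $e_j$ depend only on $\ell$, $\nu$ and $\psi$, and $\sum_j|e_j|\le4$. The dependence coefficients of this sequence vanish at lags above $8\ell$. By (15), each of the others is at most $C\rho h^\nu/(\sqrt\ell\,w_q(1/p))$. Summing them gives part 3. ∎
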